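\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ochi}{\overline{\chi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{Crystallographic phase retrieval in generic bases of small support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Edidin and Suresh proved that, in a generic basis for $\R^N$, the power
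spectrum determines a generic $M$-sparse vector up to sign if $N\ge 2M$,
and every $M$-sparse vector if $N\ge 4M-2$. Each vector of a generic basis
occupies all $N$ pixels. We ask how many pixels are needed to keep these
bounds. For generic signals on an arbitrary support, two adjacent pixels
suffice. For all signals, a basis of contiguous vectors needs exactly $M+1$
pixels per vector, while an absolute constant suffices if the pixels may be
scattered. These results hold for every $N$. On a finite abelian group of
order $N$, generic recovery up to sparsity $N/2$ holds exactly when the
shape of the basis vectors generates the group.
\end{abstract}

\maketitle

\section{Introduction}
In crystallographic phase retrieval one seeks a sparse signal $x\in\R^N$
with a given power spectrum $|Fx|^2$, where $F$ is the discrete Fourier
transform. If sparsity refers to the standard basis, the answer depends on
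the arithmetic of the support. There are sparse signals with the same power
spectrum that are not related by a shift or a reflection \cite{Pat}, and on
some supports even the generic signal cannot be recovered \cite{BE}.
Edidin and Suresh \cite{ES} showed that these exceptions disappear in a
generic basis. There the power spectrum determines a generic $M$-sparse
vector up to sign when $N\ge 2M$, and every $M$-sparse vector when
$N\ge 4M-2$.

The two settings are far apart. A standard basis vector occupies one pixel.
A generic basis vector occupies all of them, so a signal that is sparse in a
generic basis has no spatial structure. This suggests the following
question: \emph{how small can the supports of the basis vectors be if the
theorem of Edidin and Suresh is to remain true?} We show that the answer is
two pixels for generic signals. For all signals it depends on whether the
pixels are required to be adjacent.

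\subsection{Statement of the main results}
Index the pixels by $\Z_N$. A \emph{pattern} is a family of sets
$\Omega_i\subset\Z_N$ with $i\in\Omega_i$, and a basis
$\V=(v_i)_{i\in\Z_N}$ has this pattern if each $v_i$ vanishes outside
$\Omega_i$. Such bases form a Zariski open subset of
$\bigoplus_i\R^{\Omega_i}$ which contains the standard basis, so we can
speak of a generic basis with a given pattern. A basis has \emph{width} $w$
if it has the pattern $\Omega_i=[i,i+w-1]$, where $1\le w\le N$.

Put $\LL_S(\V)=\Span(v_i\mid i\in S)$. A vector is \emph{$M$-sparse} if it
lies in some $\LL_S(\V)$ with $|S|=M\ge1$. An $M$-sparse vector $x$ is
\emph{recoverable} if $\pm x$ are the only $M$-sparse vectors with its power
spectrum. We say that \emph{a generic $M$-sparse vector is recoverable} if,
for every $S$ with $|S|=M$, this holds on a non-empty Zariski open subset of
$\LL_S(\V)$.

\begin{theorem}\label{thm.band}
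Let $\V$ be a generic basis of width $w$ for $\R^N$.
\begin{itemize}
\item[(i)] If $N\ge 4M-2$, then every $M$-sparse vector is recoverable if
and only if $w\ge M+1$. When $w\le M$, no basis of width $w$ has this
property.
\item[(ii)] If $N\ge 2M$, then a generic $M$-sparse vector is recoverable if
and only if $w\ge2$.
\end{itemize}
\end{theorem}

The obstruction in (i) comes from the contiguity of the supports and not
from their size.

\begin{theorem}\label{thm.bounded}
There is an absolute constant $w_0$ such that for every $N\ge2$ there is a
pattern with $|\Omega_i|\le w_0$ whose generic basis has the following
properties.
\begin{itemize}
\item[(i)] If $N\ge 4M-2$, then every $M$-sparse vector is recoverable.
\item[(ii)] If $N\ge 2M$, then a generic $M$-sparse vector is recoverable.
\end{itemize}
\end{theorem}

Thus both parts of \cite[Theorem 1.1]{ES} hold, with no loss in the bounds,
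for bases with $O(N)$ non-zero entries in place of $N^2$.

\begin{example}
Let $v_i=e_i+t_ie_{i+1}$, where the $t_i$ are generic and as small as we
like. By Theorem~\ref{thm.band}(ii), a generic combination of any
$\lfloor N/2\rfloor$ of these vectors is recoverable. This includes the case
where the indices form an interval or a subgroup. On the other hand, for
$N\ge6$ the shift of $(t_2-t_1)v_0+t_2(t_1-t_0)v_1$ by one pixel is
$(t_2-t_1)v_1+t_1(t_1-t_0)v_2$, so some $2$-sparse vectors are not
recoverable. For $2\le w<M$ there are also ambiguities that are neither
shifts nor reflections (Remark~\ref{rem.flip}).
\end{example}

\subsubsection{Comparison with earlier results}
The case $w=N$ of Theorem~\ref{thm.band} is \cite[Theorem 1.1]{ES}. Bendory,
Dym, Edidin and Suresh \cite{BDES1,BDES2} extended that theorem, with
slightly weaker bounds, to generic orthonormal bases and to generic linear
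images of semi-algebraic sets. Stability was studied in \cite{ABDE}. These
results concern a generic element of the full linear, affine or orthogonal
group. Bases with prescribed zeros form a proper subvariety, about which
they give no information.

For the standard basis, Bendory and Edidin \cite{BE} conjectured generic
recovery, up to sign, shift and reflection, under a condition on the
difference set of the support. Ghosh and Rigollet \cite{GR} treat
collision-free and random symmetric signals. Zhang and Zhang \cite{ZZ} prove
generic local stability on random supports of size $N^{1-\varepsilon}$. Our
theorems do not cover the standard basis. They show that after a generic
bidiagonal perturbation of it, global uniqueness holds for the generic
signal on every support of size at most $N/2$.

\subsection{Physical motivation}
The electron density of a crystal is a sum of atomic contributions. Each is
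spread over a few grid points, with a profile that varies from site to site.
A generic basis of small width is a simple model for this situation, in
which the profiles are known and the occupied sites and their weights are
not. The wavelet expansions cited in \cite{ES} as a motivation for generic
bases are also built from localized functions. It is therefore natural to
ask whether the uniqueness theorem survives localization.

\subsection{Phase retrieval on finite abelian groups}
A discretized crystal is a function on a product of cyclic groups, and our
definitions make sense on any finite abelian group $G$. Given
$0\in\Omega\subset G$, we say that a basis for $\R^G$ has \emph{shape}
$\Omega$ if it has the pattern $\Omega_i=i+\Omega$.

\begin{theorem}\label{thm.group}
Let $|G|=N\ge2$ and let $\V$ be a generic basis of shape $\Omega$.
\begin{itemize}
\item[(i)] If $|\Omega|\ge 4M-2$, then every $M$-sparse vector is
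recoverable.
\item[(ii)] A generic $M$-sparse vector is recoverable for all $M\le N/2$ if
and only if $\Omega$ generates $G$.
\end{itemize}
\end{theorem}

On a three-dimensional grid, for example, four voxels per basis vector
suffice in (ii). For cubes in a fixed dimension, the bound in (i) has the
right order of magnitude (Remark~\ref{rem.box}).

Like \cite{BCE,CEHV,ES}, we study an incidence variety of bases and
ambiguous pairs. In \cite{ES} the equations for different frequencies
involve disjoint sets of variables, so the fibers of this variety are
products of quadrics. This is no longer so when the basis has prescribed
zeros, and the fibers can be too large for a direct dimension count. For
Theorems~\ref{thm.band} and~\ref{thm.group} we move, inside a component of
the incidence variety, to a pair in which one signal is zero. The fiber
there is controlled by ranks of submatrices of $F$. For generic recovery we
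also use the fact that the dimension of the set of power spectra of a linear
space depends only on a matroid. For Theorem~\ref{thm.bounded} we take the
pattern from an expander graph, as is common in compressed sensing
\cite{BGIKS}.

\section{Background in Algebraic Geometry}
Varieties are complex unless we say otherwise. A property holds
\emph{generically} on an irreducible variety if it holds on a non-empty
Zariski open set. The properties we consider define constructible sets, so
they hold generically as soon as they hold on a Zariski dense set. For the
dimension theory of real semi-algebraic sets, which is used in
Section~\ref{sec.exp}, see \cite{BCR}.

\begin{proposition}\label{prop.dim}
Let $E$ be a complex vector space.
\begin{itemize}
\item[(i)] A closed subvariety of $\Pro^n$ of dimension $e$ has a point with
at least $e+1$ non-zero coordinates.
\item[(ii)] If $K\subset E$ is a closed cone and $E'\subset E$ is a
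subspace, then the codimension of $K$ in $E$ is at least that of $K\cap E'$
in $E'$.
\item[(iii)] Let $I\subset E\times\Pro^n$ be closed and invariant under
scaling of $E$, and let $X$ be an irreducible component of $I$ that
dominates $E$. Then the image $Y$ of $X$ in $\Pro^n$ is closed, and for
\emph{every} $y\in Y$ the fiber $I_y\subset E$ has codimension at most
$\dim Y$.
\end{itemize}
\end{proposition}
\begin{proof}
The points with at most $e$ non-zero coordinates form a set of dimension
less than $e$, which gives (i). Every component of $K$ meets $E'$ at the
origin, so (ii) follows from the affine dimension theorem. In (iii), $X$ is
invariant because $\C^*$ is connected. Hence $Y=\{y\mid(0,y)\in X\}$ is
closed. Every fiber of $X\to Y$ has dimension at least
$\dim X-\dim Y\ge\dim E-\dim Y$ by \cite[Exercise II.3.22]{Har}.
\end{proof}

The \emph{matroid} of a subspace $L\subset\C^n$ is the function that assigns
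to a set $B$ of coordinates the dimension of the projection of $L$ to
$\C^B$.

\begin{proposition}\label{prop.trop}
Let $m\colon\C^n\to\C^k$ be given by monomials and let $L\subset\C^n$ be a
subspace contained in no coordinate hyperplane. Then $\dim m(L)$ depends
only on $m$ and on the matroid of $L$.
\end{proposition}
\begin{proof}
The tropicalization of $L\cap(\C^*)^n$ is determined by the matroid
\cite[Section 4.1]{MS}. Its image under the exponent matrix of $m$ is the
tropicalization of the closure of $m(L\cap(\C^*)^n)$
\cite[Corollary 3.2.13]{MS}. Tropicalization preserves dimension
\cite[Section 3.3]{MS}.
\end{proof}

The same principle appears in \cite{DEPRY} for the amoeba of a complex
linear space. We also need Rado's theorem \cite[Section 11.2]{Ox}.

\begin{proposition}\label{prop.rado}
Let $A_1,\dots,A_n$ be non-empty subsets of a finite-dimensional vector
space. The largest dimension of $\Span(a_1,\dots,a_n)$ with $a_i\in A_i$ is
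$$\min_{I\subset[1,n]}\Big(\dim\Span\bigcup_{i\in I}A_i+n-|I|\Big).$$
\end{proposition}

\section{Reduction to pairs of supports}
\subsection{The complexified power spectrum}
Let $G$ be an abelian group of order $N\ge2$ with character group
$\widehat G$. For $T\subset G$ we view $\C^T$ as the subspace of $\C^G$ of
vectors supported in $T$, and we write $\tau_s$ for the shift
$e_p\mapsto e_{p+s}$. For $x\in\C^G$ and $\chi\in\widehat G$ set
$$\hat x(\chi)=\sum_{p\in G}x[p]\chi(p),\qquad
P(x)(\chi)=\hat x(\chi)\,\hat x(\ochi).$$
The map $P$ is polynomial and equals the power spectrum on $\R^G$.

We call the sets $\{\chi,\ochi\}$ \emph{conjugate pairs}, even when
$\chi=\ochi$. If $n_0\ge1$ is the number of real characters, there are
$R=(N+n_0)/2>N/2$ conjugate pairs. For $G=\Z_N$ we have
$R=\lfloor N/2\rfloor+1$, so $N\ge4M-2$ means $R\ge2M$. A
\emph{transversal} is a set $Z\subset\widehat G$ with one character from
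each conjugate pair.

\subsection{Submatrices of the Fourier matrix}
For $B\subset\widehat G$ and $T\subset G$, let $r(B,T)$ be the rank of the
matrix $(\chi(p))_{\chi\in B,\,p\in T}$. Let $\nu(T)$ be the minimum of
$r(Z,T)$ over all transversals $Z$.

\begin{lemma}\label{lem.rank}
\begin{itemize}
\item[(i)] $r(B,T)\ge|B||T|/N$. In particular $\nu(T)>|T|/2$ if
$T\ne\emptyset$.
\item[(ii)] If $G=\Z_N$ and $T$ is an interval, then
$r(B,T)=\min(|B|,|T|)$.
\item[(iii)] The cone $\{x\in\C^T\mid P(x)=0\}$ has codimension $\nu(T)$ in
$\C^T$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is the usual proof of the uncertainty principle (cf.\ \cite{DS}).
Any non-zero matrix $A$ satisfies
\begin{equation}\label{eq.rank}
\rank A\ge\|A\|_{\mathrm{Frob}}^2/\|A\|_{\mathrm{op}}^2,
\end{equation}
and here the numerator is $|B||T|$ and the denominator is at most $N$. In
(ii) the matrix is a Vandermonde matrix with rescaled rows. For (iii),
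$P(x)=0$ if and only if $\hat x$ vanishes on some transversal.
\end{proof}

\subsection{A statement for pairs of supports}
Fix a pattern. Put $\Omega_J=\bigcup_{i\in J}\Omega_i$ and
$W=\bigoplus_i\C^{\Omega_i}$. For $\V=(v_i)\in W$ and $c\in\C^G$ write
$\V c=\sum c_iv_i$. Given $M$-element sets $S,S'\subset G$, consider the
conditions
\begin{equation}\label{eq.amb}
P(\V c)=P(\V c'),\qquad c\in\C^S,\quad c'\in\C^{S'},\quad c'\ne\pm c,
\end{equation}
and the following two statements.
\begin{enumerate}
\item[(F)] For generic $\V\in W$, no pair $(c,c')$ satisfies \eqref{eq.amb}.
\item[(Fg)] For generic $(\V,c)\in W\times\C^S$, no $c'$ satisfies
\eqref{eq.amb}.
\end{enumerate}
There are finitely many pairs $S,S'$, and a non-zero polynomial does not
vanish identically on real points. So if (F) holds for all $S,S'$, then
every $M$-sparse vector is recoverable in a generic real basis with the
given pattern. If (Fg) holds for all $S,S'$, then a generic $M$-sparse
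vector is.

\section{Recovery of generic vectors -- proof of Theorems
\ref{thm.band}(ii) and \ref{thm.group}(ii)}

\begin{theorem}\label{thm.Fg}
Suppose that $\Omega\ni0$ generates $G$, that $\Omega_i\supset i+\Omega$ for
all $i$, and that $M\le N/2$. Then \textup{(Fg)} holds for all $S,S'$.
\end{theorem}

\subsection{Two lemmas}
The first lemma says that $P$ is generically finite on a space of dimension
$M+1$. The idea of deducing uniqueness from finiteness one step higher is
familiar from the study of secant varieties \cite{CM}.

\begin{lemma}\label{lem.pixel}
Under the hypotheses of Theorem~\ref{thm.Fg}, let $|S|=M$ and $p\in G$. For
generic $\V\in W$ the image of
$$\Phi_{\V,p}\colon\C^S\times\C\to\C^{\widehat G},\qquad
(c,u)\mapsto P(\V c+ue_p)$$
has dimension $M+1$.
\end{lemma}
\begin{proof}
We first show that $\dim P(\C^S+\C\psi)=M+1$ for generic $\psi\in\C^G$. If
$B$ is a union of conjugate pairs, then at least $(N-|B|)/2$ pairs lie
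outside $B$, and
$$r(B,S)+\frac{N-|B|}2\ge\frac{|B|M}{N}+\frac{(N-|B|)M}{N}=M.$$
By Proposition~\ref{prop.rado} there is a transversal $Z$ with $r(Z,S)=M$.
Let $\hat\psi(\chi)=\epsilon s_\chi$ on $Z$, with $s_\chi\neq0$, and let
$\hat\psi=1$ off $Z$. Take the rows indexed by $Z$ in the Jacobian of
$(c,u)\mapsto P(c+u\psi)$ at $(0,1)$. Divide the last column by $\epsilon$
and the row of each real character by $2\epsilon s_\chi$. The rows become
$$\big((\chi(i)+\epsilon s_\chi\ochi(i))_{i\in S},\,2s_\chi\big)
\ \text{ if }\chi\ne\ochi,\qquad
\big((\chi(i))_{i\in S},\,s_\chi\big)\ \text{ if }\chi=\ochi.$$
Since $|Z|=R>M$, this matrix has rank $M+1$ at $\epsilon=0$ for generic
$s_\chi$, and hence also for small $\epsilon\neq0$. Having full rank is an
open condition on $\psi$, so the assertion follows.

In Fourier coordinates, the matroid of $\C^S+\C\psi$ for generic $\psi$ is
\begin{equation}\label{eq.matroid}
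B\mapsto\min(|B|,\,r(B,S)+1).
\end{equation}
Now take a generic $g\in\C^\Omega$ and define $\phi$ by
$\hat\phi(\chi)=\chi(p)/\hat g(\chi)$. We claim that $\C^S+\C\phi$ also has
the matroid \eqref{eq.matroid}. Only sets $B$ with $r(B,S)<|B|$ need to be
checked. For such a set choose a non-trivial relation
$\sum_{\chi\in B}a_\chi\chi|_S=0$. We must show that
$$\sum_{\chi\in B}a_\chi\,\chi(p)/\hat g(\chi)\ne0 .$$
Because $\Omega$ contains $0$ and generates $G$, the linear forms
$g\mapsto\hat g(\chi)$ on $\C^\Omega$ are pairwise non-proportional. The
terms of the sum thus have poles along distinct hyperplanes, which proves
the claim.

The map $P$ is monomial in Fourier coordinates, so
Proposition~\ref{prop.trop} gives $\dim P(\C^S+\C\phi)=M+1$. For the point
$\V\in W$ with $v_i=\tau_ig$ we have $\Phi_{\V,p}(c,u)=P(g)\,P(c+u\phi)$,
and no entry of $P(g)$ is zero. Hence the Jacobian of $\Phi_{\V,p}$ has rank
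$M+1$ somewhere. This is an open condition on $\V$.
\end{proof}

\begin{lemma}\label{lem.blocks}
Let $T_1,\dots,T_q\subset G$ be disjoint sets with $|T_k|\ge2$, and let
$x_k\in\C^{T_k}$ be generic. If $P(\sum\lambda_kx_k)=P(\sum x_k)$ with
$\lambda\in\C^q$, then $\lambda=\pm(1,\dots,1)$.
\end{lemma}
\begin{proof}
Let $E=\bigoplus\C^{T_k}$ and
$$I=\Big\{(x,[t:\lambda])\in E\times\Pro^q\ \Big|\
P\big(\textstyle\sum\lambda_kx_k\big)=t^2P\big(\sum x_k\big)\Big\}.$$
If the lemma is false, then some component of $I$ dominates $E$ and its
image $Y\subset\Pro^q$ contains a point $[1:\lambda]$ with
$\lambda\ne\pm(1,\dots,1)$. Put $e=\dim Y$ and apply
Proposition~\ref{prop.dim}(iii).

If $e=0$, the fiber over $[1:\lambda]$ is all of $E$. The trivial character
then gives $(\sum\lambda_km_k)^2=(\sum m_k)^2$ identically, where $m_k$ is
the sum of the entries of $x_k$. This forces $\lambda=\pm(1,\dots,1)$.

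If $e\ge1$, then $Y\cap\{t=0\}$ is non-empty of dimension at least $e-1$. It
therefore contains a point $[0:\mu]$ with at least $e$ non-zero coordinates.
The fiber over this point is defined by $P(\sum\mu_kx_k)=0$. Its codimension
is $\nu(T)$, where $T$ is the union of the $T_k$ with $\mu_k\ne0$. But
$\nu(T)>|T|/2\ge e$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm.Fg}}
Suppose first that $S\ne S'$, and choose $i\in S\setminus S'$. If (Fg)
fails, then for generic $(\V,c)$ the point $P(\V c)$ lies in
$Q=\{P(\V c')\mid c'\in\C^{S'}\}$. Replacing $v_i$ by $v_i+te_i$ does not
change $Q$. Hence $\Phi_{\V,i}(c,tc_i)\in Q$ for generic $(\V,c,t)$. Since
$\dim Q\le M$, this contradicts Lemma~\ref{lem.pixel}.

Now let $S=S'$. Suppose that $i\ne j$ lie in $S$ and that
$p\in\Omega_i\cap\Omega_j$. We claim that for generic $(\V,c)$,
\begin{equation}\label{eq.prop}
c'\in\C^S\ \text{ and }\ P(\V c')=P(\V c)\quad\Longrightarrow\quad
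c_ic_j'=c_jc_i'.
\end{equation}
Take $(\V,c,u)$ generic. By Lemma~\ref{lem.pixel} the fiber $\Gamma$ of
$\Phi_{\V,p}$ through $(c,u)$ is finite. For $s\in\C$ put $t=(u-sc_i)/c_j$,
and let $\V_s$ be obtained from $\V$ by adding $se_p$ to $v_i$ and $te_p$ to
$v_j$. Then $\V_sc=\V c+ue_p$. If $P(\V_sc')=P(\V_sc)$, then
$(c',u')\in\Gamma$, where
$$u'=sc_i'+tc_j'=\big(s(c_jc_i'-c_ic_j')+uc_j'\big)/c_j .$$
For a given $(c',u')\in\Gamma$ with $c_ic_j'\ne c_jc_i'$, this equation
holds for only one value of $s$. So $(\V_s,c)$ satisfies \eqref{eq.prop} for
all but finitely many $s$. The rational map $(\V,c,u,s)\mapsto(\V_s,c)$ is
dominant. Hence \eqref{eq.prop} holds on a Zariski dense set, which proves
the claim.

Join $i,j\in S$ when $\Omega_i\cap\Omega_j\ne\emptyset$, and let
$S_1,\dots,S_q$ be the connected components of the resulting graph. The sets
$T_k=\Omega_{S_k}$ are disjoint and have at least two elements each. Put
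$x_k=\sum_{i\in S_k}c_iv_i$. The map $(\V,c)\mapsto(x_1,\dots,x_q)$ is onto
$\bigoplus\C^{T_k}$, so Lemma~\ref{lem.blocks} applies for generic $(\V,c)$.
If $P(\V c')=P(\V c)$, then by \eqref{eq.prop} the ratio $c_i'/c_i$ has a
constant value $\lambda_k$ on $S_k$. Thus $\V c'=\sum\lambda_kx_k$, and the
lemma gives $c'=\pm c$. \qed

\begin{proof}[Proof of Theorems \ref{thm.band}(ii) and \ref{thm.group}(ii)]
Sufficiency follows from Theorem~\ref{thm.Fg}. If $w=1$, the shift $\tau_1x$
of a non-zero $M$-sparse vector is $M$-sparse and has a different support.
If $\Omega$ generates a proper subgroup $H$, take $M=|H|\le N/2$ and
$s\notin H$. Then $\LL_H(\V)=\R^H$ and $\LL_{s+H}(\V)=\R^{s+H}$, so the
shift $\tau_s$ shows that no non-zero vector of $\LL_H(\V)$ is recoverable.
\end{proof}

\section{Recovery of all vectors -- proof of Theorems \ref{thm.band}(i) and
\ref{thm.group}(i)}

\subsection{An obstruction}
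\begin{proposition}\label{prop.obs}
Let $J\subset G$ satisfy $|J+\Omega|<2|J|$, and suppose that for some
$s\in G$ the set $J+\Omega$ contains no coset of $\langle s\rangle$. Then in
every basis of shape $\Omega$, and for every $M\ge|J|$, some $M$-sparse
vector is not recoverable.
\end{proposition}
\begin{proof}
The spaces $\LL_J(\V)$ and $\tau_{-s}\LL_{J+s}(\V)$ have dimension $|J|$ and
lie in $\R^{J+\Omega}$, so they share a vector $x\ne0$. Then $x$ and
$\tau_sx$ are $M$-sparse and have the same power spectrum. If
$\tau_sx=\pm x$, the support of $x$ would contain a coset of
$\langle s\rangle$.
\end{proof}

\begin{remark}\label{rem.box}
Let $G=\Z_n^d$ and $\Omega=[0,w-1]^d$ with $n\ge(2d+1)w$. A cube $J$ of side
$2dw$ has $|J+\Omega|<(1+\frac1{2d})^d|J|<2|J|$. So some $M$-sparse vector
is not recoverable once $M\ge(2d)^d|\Omega|$.
\end{remark}

\begin{remark}\label{rem.flip}
Let $\V$ be generic of width $w$, with $2\le w<M$ and $N\ge4M-2$. Then
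$L=\LL_{[0,w]}(\V)$ and $L'=\tau_{-w-1}\LL_{[w+1,2w+1]}(\V)$ are a generic
pair of subspaces of codimension $w-1$ in $\R^{[0,2w-1]}$. Indeed, a generic
subspace of this codimension is spanned by the $w+1$ lines in which it meets
the spaces $\R^{[i,i+w-1]}$. Identify vectors with polynomials in $z$. There
is a non-zero $u$ of degree at most $2w-2$ with $(1+2z)u\in L$ and
$(2+z)u\in L'$, and $u$ is generic because $L$ and $L'$ are. These two
signals differ by the flip of one root (cf.\ \cite{BP}), so they have the
same power spectrum. Since $u$ is not equal to its reversal up to sign, they
are not related by a sign, shift or reflection.
\end{remark}

\subsection{A criterion for recovery}
\begin{proposition}\label{prop.crit}
Suppose that the shape $\Omega$ satisfies
\begin{enumerate}
\item[(a)] $\nu(J+\Omega)\ge|J|+M$ whenever $1\le|J|\le M$, and
\item[(b)] $r(B,\Omega)\ge M$ whenever $|B|>N/4$.
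\end{enumerate}
Then \textup{(F)} holds for all $S,S'$.
\end{proposition}
\begin{proof}
Let
$$I=\{(\V,[c:c'])\in W\times\Pro(\C^S\oplus\C^{S'})\mid P(\V c)=P(\V c')\}.$$
If (F) fails, some component of $I$ dominates $W$ and its image $Y$ in the
projective space contains a point with $c'\ne\pm c$. Put $e=\dim Y$. By
Proposition~\ref{prop.dim}(iii), $Y$ is closed, and we reach a contradiction
if we find a point of $Y$ whose fiber has codimension greater than $e$.

Suppose that $e\ge M$. The linear space $\{c'=0\}$ has codimension $M$, so
it meets $Y$ in dimension at least $e-M$. Hence $Y$ contains a point $[c:0]$
such that the support $J$ of $c$ has at least $e-M+1$ elements. The linear
map $\V\mapsto\V c$ is onto $\C^{J+\Omega}$. So the fiber over $[c:0]$ has
codimension $\nu(J+\Omega)\ge|J|+M>e$.

Suppose that $e<M$, and take any point of $Y$ with $c'\ne\pm c$. Its fiber
is a cone. By Proposition~\ref{prop.dim}(ii), it suffices to find a subspace
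of $W$ in which the fiber cuts out a set of codimension at least $M$.

If $c_i^2\ne c_i'^2$ for some $i$, use the subspace where all vectors other
than $v_i$ vanish. The equations become $P(v_i)=0$, and they have
codimension $\nu(i+\Omega)>M$ by (a).

Otherwise there are $i,j$ with $c_i'=c_i\ne0$ and $c_j'=-c_j\ne0$. Use the
subspace where $v_i=\tau_ig$ and $v_j=\tau_jg$ with $g\in\C^\Omega$, and all
other vectors vanish. The equations become
$$\big(\chi(i-j)+\chi(j-i)\big)\,\hat g(\chi)\,\hat g(\ochi)=0
\qquad(\chi\in\widehat G).$$
The first factor vanishes only where $\chi(2i-2j)=-1$, and this set is empty
or a coset of a proper subgroup. Its complement has at least $N/2$ elements,
is closed under conjugation, and contains the trivial character. Thus
$\hat g$ vanishes on a set $B$ with $|B|>N/4$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.group}(i)]
By Lemma~\ref{lem.rank}(i), $\nu(J+\Omega)>|\Omega|/2\ge2M-1$, which gives
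(a). If $|B|>N/4$, then $r(B,\Omega)>|\Omega|/4>M-1$, which gives (b).
\end{proof}

\subsection{The exact width}
For composite $N$ the Fourier matrix has vanishing minors, so condition (a)
for a short interval needs an argument.

\begin{lemma}\label{lem.interval}
Let $G=\Z_N$ with $N\ge4M-2$. If $1\le|J|\le M$, then
$\nu(J+[0,M])\ge|J|+M$.
\end{lemma}
\begin{proof}
Put $j=|J|$ and $T=J+[0,M]$, and fix a transversal $Z$. Then
$|Z|=R\ge2M\ge j+M$, which settles the case $T=\Z_N$. Otherwise split $T$
into $q$ maximal cyclic intervals. One that contains $j'$ points of $J$ has
at least $j'+M$ points. If $q=1$ we conclude by Lemma~\ref{lem.rank}(ii). If
$q\ge3$, then $|T|\ge j+3M\ge2(j+M)$ and we conclude by
Lemma~\ref{lem.rank}(i).

Let $q=2$. Then $T\supset T_0+[0,M]$, where $T_0$ is a union of two disjoint
intervals and $|T_0|=j$. Let $A_t\subset\C^Z$ be the span of the functions
$\chi\mapsto\chi(p)$ with $p\in T_0+[0,t]$, and let $\zeta$ be the function
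$\chi\mapsto\chi(1)$. Then $A_{t+1}=A_t+\zeta A_t$. The function $\zeta$ is
injective, so it generates the algebra $\C^Z$, and $A_t$ contains a unit of
this algebra. Hence $A_{t+1}=A_t$ only if $A_t=\C^Z$. It follows that
$r(Z,T)\ge\min(R,\,r(Z,T_0)+M)$, and it remains to prove that $r(Z,T_0)=j$.

Suppose that $0\ne f\in\C^{T_0}$ and $\hat f|_Z=0$. By
Lemma~\ref{lem.rank}(ii), the support of $f$ lies in no interval of $R$
points. In particular it meets both intervals of $T_0$. After a shift we can
write $f$ as a polynomial $A(z)+z^nB(z)$, where $A$ and $B$ are non-zero of
degrees $a$ and $b$, with $a<n$, $n+b<N$ and $a+b\le M-2$. The support lies
in each of the cyclic intervals $[0,n+b]$ and $[n,N+a]$, so $n+b\ge R$ and
$N+a-n\ge R$. Therefore $n-a$ and $N-n-b$ are both at least
$R-a-b\ge M+2$.

Write $A^*(z)=A(1/z)$. Since $P(f)=0$,
$$(AA^*+BB^*)+(z^nBA^*+z^{N-n}AB^*)\equiv0\pmod{z^N-1}.$$
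The exponents in the first bracket lie in $[-M,M]$, and those in the second
lie in $[M+2,N-M-2]$. These integers are distinct modulo $N$, so each
bracket vanishes as a Laurent polynomial. For $h=B/A$ this says that
$hh^*=-1$ and $z^nh+z^{N-n}h^*=0$. Hence $h^2=z^{N-2n}$, so $h$ is regular
at $1$ and $h(1)^2=1$. But $hh^*=-1$ gives $h(1)^2=-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.band}(i)]
Let $\Omega=[0,w-1]$. If $w\ge M+1$, then Lemma~\ref{lem.interval} gives
condition (a) of Proposition~\ref{prop.crit}. A set with $|B|>N/4$ has at
least $M$ elements, so Lemma~\ref{lem.rank}(ii) gives (b). If $w\le M$,
apply Proposition~\ref{prop.obs} with $J=\Omega$ and $s=1$, noting that
$|J+\Omega|=2w-1<N$.
\end{proof}

\section{Bases of bounded support -- proof of Theorem
\ref{thm.bounded}}\label{sec.exp}

\subsection{Setup and notation}
In this section $G=\Z_N$ and $\iota=\sqrt{-1}$. We call a pattern
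\emph{expanding} if
\begin{equation}\label{eq.exp}
|\Omega_J|\ge\min(1000|J|,\,0.98N)\qquad\text{for all }J\subset\Z_N.
\end{equation}
We have not tried to optimize the constants. Theorem~\ref{thm.bounded} will
follow from the next result.

\begin{theorem}\label{thm.exp}
Let $N\ge\max(1000,\,4M-2)$. In a generic basis with an expanding pattern,
every $M$-sparse vector is recoverable.
\end{theorem}

\begin{lemma}\label{lem.zeros}
For an expanding pattern there is a non-empty Zariski open set $W^\circ$ of
real bases with the following property. If $\V\in W^\circ$ and $a\ne0$ has
at most $0.26N$ non-zero entries, then $\widehat{\V a}$ has fewer than
$0.3N$ zeros.
\end{lemma}
\begin{proof}
Let $|B|\ge0.3N$ and $|J|\le0.26N$. For $I\subset J$,
Lemma~\ref{lem.rank}(i) and \eqref{eq.exp} give
$r(B,\Omega_I)\ge0.3|\Omega_I|\ge|I|$. By Proposition~\ref{prop.rado} the
vectors $\hat v_i|_B$, $i\in J$, are independent for some $\V$, and hence
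for generic $\V$. Now intersect over all $B$ and $J$.
\end{proof}

\subsection{Fixing pixels in a fiber of the power spectrum}
The real signals with a given power spectrum form a set of dimension at most
$N-R$. We need to know that fixing a few pixels lowers this bound by the
expected amount, for every signal.

\begin{lemma}\label{lem.fiber}
Let $D\subset\Z_N$ with $|D|\le N/8$, and let $x_0\in\R^N$. The set of
$x\in\R^N$ with $P(x)=P(x_0)$ and $x|_D=x_0|_D$ has dimension at most
$N-R-|D|$.
\end{lemma}
\begin{proof}
Consider the complex variety defined by the same equations, together with
$\hat x(\chi)=0$ whenever $\hat x_0(\chi)=0$. It suffices to bound the
dimension of each irreducible component $Y$ of this variety. Let $\K$ be the
function field of $Y$ and put $\xi_\chi=\hat x(\chi)\in\K$. Let $B_0$
consist of the real characters and the zeros of $\hat x_0$. Then $\xi_\chi$
is constant for $\chi\in B_0$, and $\xi_\chi\xi_{\ochi}$ is a non-zero
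constant for $\chi\notin B_0$.

For $B\subset\widehat G$, let $\rho(B)$ be the transcendence degree over
$\C$ of $\K_B=\C(\xi_\chi\mid\chi\in B)$. Let $K(B)$ be the space of
$f\in\C^D$ such that $\hat f$ vanishes off $B$, and let $k(B)$ be its
dimension. By Lemma~\ref{lem.rank}(i),
$$k(B)=|D|-r(\widehat G\setminus B,D)\le|B||D|/N\le|B|/8.$$
Since $\rho(B_0)=0$, we can choose $B\supset B_0$ maximal among the sets
that are closed under conjugation and satisfy $\rho(B)\le k(B)$.

We claim that if $f\in\K^D$ satisfies
\begin{equation}\label{eq.align}
\hat f(\ochi)\,\xi_\chi=\hat f(\chi)\,\xi_{\ochi}
\qquad\text{for all }\chi\notin B,
\end{equation}
then $f\in K(B)\otimes\K$. Let $B'$ be the union of $B$ and the support of
$\hat f$. It is closed under conjugation by \eqref{eq.align}. For
$\chi\in B'\setminus B$, the element $\xi_\chi^2$ is a constant multiple of
$\hat f(\chi)/\hat f(\ochi)$. The values of $\hat f$ on $B'\setminus B$
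depend only on the class of $f$ in $(K(B')/K(B))\otimes\K$, so they are
$\C$-linear combinations of $k(B')-k(B)$ elements of $\K$. Hence
$$\rho(B')\le\rho(B)+k(B')-k(B)\le k(B').$$
By maximality $B'=B$, which proves the claim.

The space of K\"ahler differentials of $\K$ over $\K_B$ has dimension
$\dim Y-\rho(B)$. It is spanned by the $(N-|B|)/2$ forms
$d\xi_\chi/\xi_\chi=-d\xi_{\ochi}/\xi_{\ochi}$, one for each conjugate pair
outside $B$. Since $x|_D$ is constant on $Y$, every $f\in\K^D$ gives a
relation
$$0=N\sum_{p\in D}f[p]\,dx[p]=\sum_\chi\hat f(\ochi)\,d\xi_\chi
=\sum_{\{\chi,\ochi\}\not\subset B}
\big(\hat f(\ochi)\xi_\chi-\hat f(\chi)\xi_{\ochi}\big)
\frac{d\xi_\chi}{\xi_\chi}.$$
By the claim, these relations form a space of dimension $|D|-k(B)$. Using
$\rho(B)\le k(B)$ we obtain
$$\dim Y\le\tfrac12(N-|B|)+2k(B)-|D|.$$
As $N-R=(N-n_0)/2$, it remains to check that $4k(B)\le|B|-n_0$. This is
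clear if $k(B)=0$. Otherwise $|B|\ge8$, and
$4k(B)\le|B|/2\le|B|-n_0$ because $n_0\le2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm.exp} and \ref{thm.bounded}}
\begin{proof}[Proof of Theorem \ref{thm.exp}]
We count real dimensions as in \cite[Lemma 2.1]{BDES1}, but one stratum at a
time. Fix $S,S'$ and consider real pairs $(c,c')\in\R^S\times\R^{S'}$ with
$c'\ne\pm c$. Let $U$ be the set of $i$ with $(c_i,c_i')\ne(0,0)$, and
partition $U$ into \emph{classes} according to the ratio $[c_i:c_i']$. Each
class lies in $S$ or in $S'$, so it has at most $M$ elements. The pairs with
a given $U$ and a given partition form a semi-algebraic cone. If $K$ is a
largest class, the dimension $n$ of this cone satisfies
\begin{equation}\label{eq.n}
n\le\min\big(2M,\ 2|U|,\ |K|+1+2|U\setminus K|\big).
\end{equation}
We will show that for every pair in the cone, the set
$$W(c,c')=\{\V\in W^\circ\mid P(\V c)=P(\V c')\}$$
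has codimension at least $n$. This set is unchanged when $(c,c')$ is scaled,
so the union of these sets over the cone has codimension at least one. There
are finitely many cones, so the theorem follows. In the first two cases
below we bound the codimension by the rank of the Jacobian of the equations,
with respect to the entries $v_i[p]$, at an arbitrary point
$\V\in W(c,c')$.

\smallskip
\emph{Case 1: $|U|\le0.003N$.} Put $a=c-c'$ and $b=c+c'$, which are both
non-zero. The equations are
$\re\big(\widehat{\V a}(\chi)\overline{\widehat{\V b}(\chi)}\big)=0$, and
their derivatives with respect to $v_i[p]$ are
$$\re\Big(\ochi(p)\big(a_i\widehat{\V b}(\chi)
+b_i\widehat{\V a}(\chi)\big)\Big).$$
By Lemma~\ref{lem.zeros}, both transforms are non-zero on a set $E$ of at
least $0.4N$ characters. On $E$ we have
$\widehat{\V a}(\chi)=\iota\gamma_\chi\widehat{\V b}(\chi)$ with
$\gamma_\chi$ real and non-zero.

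Rescaling $b$, or exchanging $a$ and $b$, changes the equations only by a
constant factor. First rescale so that $1$ is a median of the
$|\gamma_\chi|$. This property is preserved by the exchange, so we may also
assume that $U'=\{i\in U: |b_i|\le|a_i|\}$ has at least $|U|/2$ elements.
The set $E'=\{\chi\in E:|\gamma_\chi|\le1\}$ has at least $N/5$ elements.

By \eqref{eq.exp}, $|\Omega_J|\ge250|J|$ for all $J\subset U$. Hall's
theorem therefore gives disjoint sets $T_i\subset\Omega_i$ with $|T_i|=250$,
for $i\in U'$. After rescaling rows and columns, the Jacobian contains the
submatrix
$$A_{\chi,p}=\re\big(\ochi(p)\,\theta_\chi(1+\iota\gamma_\chi\beta_i)\big),
\qquad\chi\in E',\quad p\in T_i,\quad i\in U',$$
where $|\theta_\chi|=1$ and $\beta_i=b_i/a_i$. Thus $A$ is the real part of
a sum of two submatrices of the Fourier matrix, each multiplied on both
sides by diagonal contractions. Hence $\|A\|_{\mathrm{op}}^2\le4N$.

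Put $\sigma_i(\chi)=\sum_{p\in T_i}\chi(2p)$. From the identity
$2(\re z)^2=|z|^2+\re z^2$ and the bound $|1+\iota\gamma_\chi\beta_i|\ge1$
we get
$$\sum_{p\in T_i}A_{\chi,p}^2\ge\tfrac12\big(250-|\sigma_i(\chi)|\big).$$
Doubling is at most two-to-one on $\Z_N$, so
$\sum_\chi|\sigma_i(\chi)|^2\le500N\le2500|E'|$. By Cauchy--Schwarz,
$\sum_{\chi\in E'}|\sigma_i(\chi)|\le50|E'|$. Therefore
$\|A\|_{\mathrm{Frob}}^2\ge100|E'||U'|\ge10N|U|$, and \eqref{eq.rank} gives
$\rank A\ge2.5|U|\ge n$.

\smallskip
\emph{Case 2: $|U|>0.003N$ and $|U\setminus K|<0.001N$.} Since
$|K|\le M\le(N+2)/4$ and $N\ge1000$, we have $|U|\le0.26N$, and
$n\le0.26N$ by \eqref{eq.n}. Let $[\alpha:\beta]$ be the ratio on $K$. The
vector $\alpha c-\beta c'$ is non-zero. Otherwise its entries on $K$ would
give $\alpha^2=\beta^2$, and then $c'=\pm c$. Put $u=\V(\alpha c-\beta c')$.

For $i\in K$, the derivative of $P(\V c)-P(\V c')$ with respect to $v_i[p]$
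is a non-zero multiple of the function
$\chi\mapsto\re(\ochi(p)\hat u(\chi))$. As $p$ runs over $\Z_N$, these
functions span all conjugation-invariant real functions on the support of
$\hat u$. That space has dimension at least $0.35N$ by
Lemma~\ref{lem.zeros}. Since $|K|>0.001N$, the set $\Omega_K$ omits at most
$0.02N$ pixels. So the Jacobian has rank at least $0.33N\ge n$.

\smallskip
\emph{Case 3: $|U|>0.003N$ and $|U\setminus K|\ge0.001N$.} We can split $U$
into two unions of classes $U_1,U_2$, each with at least $0.001N$ elements.
If $|K|\ge0.001N$, take $U_1=K$. Otherwise add classes to $U_1$ until its
size first reaches $0.001N$. By \eqref{eq.exp}, the complement $D$ of
$\Omega_{U_1}\cap\Omega_{U_2}$ has at most $0.04N$ elements.

Let $\Lambda$ be the image of the real linear map
$\V\mapsto(x,y)=(\V c,\V c')$. The pair $(x[p],y[p])$ depends only on the
entries $v_i[p]$ at the pixel $p$. If $p\notin D$, then
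$p\in\Omega_i\cap\Omega_j$ for some $i,j$ with different ratios, so this
pair takes every value in $\R^2$. Hence, once $y$ and $x|_D$ are fixed, the
other $N-|D|$ coordinates of $x$ vary freely in $\Lambda$. By
Lemma~\ref{lem.fiber}, the condition $P(x)=P(y)$ confines them to a set of
dimension at most $N-|D|-R$. So this condition has codimension at least $R$
in $\Lambda$, and $W(c,c')$ has codimension at least $R\ge2M\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.bounded}]
For $N<1000$ take $\Omega_i=\Z_N$ and apply Theorem~\ref{thm.group}. Now let
$N\ge1000$. There are absolute constants $\Delta$ and $0<\delta<1$ and a
graph on $\Z_N$ of maximum degree at most $\Delta$ in which every set $J$
has at least $\delta\min(|J|,N-|J|)$ neighbors outside $J$; see
\cite{Bol}. Choose $k$ with $(1+\delta)^k\ge1000$ and
$(1-\delta)^k\le0.04$. The $k$-neighborhood of $J$ has at least
$\min(1000|J|,N/2)$ vertices. If it has at least $N/2$, then the
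$2k$-neighborhood misses at most $0.02N$ vertices.

Let $\Omega_i$ consist of the pixel $i+1$ and the ball of radius $2k$ about
$i$ in the graph. This pattern is expanding, and $|\Omega_i|$ is bounded
independently of $N$. Part (i) follows from Theorem~\ref{thm.exp}, and part
(ii) from Theorem~\ref{thm.Fg} with $\Omega=\{0,1\}$.
\end{proof}

\section{Future directions}
Our results concern uniqueness only. They give neither an algorithm nor a
stability bound, and stability up to sign must deteriorate as the basis
approaches the standard one. It would be useful to know the rate. The
constant $w_0$ produced by our proof is large, and we do not know its least
possible value. Finally, for an interval $\Omega\subset\Z_N$ and
$N\ge4M-2$, Theorem~\ref{thm.band}(i) shows that the obstruction of
Proposition~\ref{prop.obs} is the only one. We do not know whether, in the
same range, the condition $|J+\Omega|\ge2|J|$ for all $|J|\le M$ is
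sufficient for an arbitrary shape.

\begin{thebibliography}{99}

\bibitem{ABDE} T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin.
The stability of generalized phase retrieval problem over compact groups.
\emph{Appl. Comput. Harmon. Anal.}, 82:101838, 2026.

\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin.
On signal reconstruction without phase.
\emph{Appl. Comput. Harmon. Anal.}, 20(3):345--356, 2006.

\bibitem{BP} R.~Beinert and G.~Plonka.
Ambiguities in one-dimensional discrete phase retrieval from Fourier
magnitudes. \emph{J. Fourier Anal. Appl.}, 21(6):1169--1198, 2015.

\bibitem{BDES1} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh.
Phase retrieval with semi-algebraic and ReLU neural network priors.
arXiv:2311.08833.

\bibitem{BDES2} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh.
A transversality theorem for semi-algebraic sets with application to signal
recovery from the second moment and cryo-EM. arXiv:2405.04354.

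\bibitem{BE} T.~Bendory and D.~Edidin.
Toward a mathematical theory of the crystallographic phase retrieval
problem. \emph{SIAM J. Math. Data Sci.}, 2(3):809--839, 2020.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and
M.~Strauss. Combining geometry and combinatorics: a unified approach to
sparse signal recovery. In \emph{Proc. 46th Allerton Conference}, 2008.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real algebraic geometry}. Springer, 1998.

\bibitem{Bol} B.~Bollob\'as.
The isoperimetric number of random regular graphs.
\emph{European J. Combin.}, 9:241--244, 1988.

\bibitem{CM} A.~Casarotti and M.~Mella.
From non-defectivity to identifiability.
\emph{J. Eur. Math. Soc.}, 25:913--931, 2023.

\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering, and C.~Vinzant.
An algebraic characterization of injectivity in phase retrieval.
\emph{Appl. Comput. Harmon. Anal.}, 38(2):346--356, 2015.

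\bibitem{DS} D.~Donoho and P.~Stark.
Uncertainty principles and signal recovery.
\emph{SIAM J. Appl. Math.}, 49:906--931, 1989.

\bibitem{DEPRY} J.~Draisma, S.~Eggleston, R.~Pendavingh, J.~Rau, and
C.~H.~Yuen. The amoeba dimension of a linear space. arXiv:2303.13143.

\bibitem{ES} D.~Edidin and A.~Suresh.
The generic crystallographic phase retrieval problem. arXiv:2307.06835.

\bibitem{GR} S.~Ghosh and P.~Rigollet.
Sparse multi-reference alignment: phase retrieval, uniform uncertainty
principles and the beltway problem. \emph{Found. Comput. Math.}, 2022.

\bibitem{Har} R.~Hartshorne. \emph{Algebraic geometry}. Springer, 1977.

\bibitem{MS} D.~Maclagan and B.~Sturmfels.
\emph{Introduction to tropical geometry}. American Mathematical Society,
2015.

\bibitem{Ox} J.~Oxley. \emph{Matroid theory}, second edition. Oxford
University Press, 2011.

\bibitem{Pat} A.~L.~Patterson.
Ambiguities in the X-ray analysis of crystal structures.
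\emph{Phys. Rev.}, 65:195--201, 1944.

\bibitem{ZZ} R.~Zhang and H.~Zhang.
Stability of sparse crystallographic phase retrieval. arXiv:2611.40405.

\end{thebibliography}
\end{document}
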